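# Learning an Unidentifiable Link Function in Nonparametric Binary Regression with Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Summary

When binary regression combines a Gaussian process prior with a generalized extreme value link, the likelihood does not identify the shape parameter of the link. We determine what the posterior nevertheless learns about it. The covariates are random on a box of any dimension, the true latent function is a path of a squared exponential Gaussian process, and the variance and length scales are unknown with inverse-gamma priors. Provided the response curve is not constant, the posterior of a nonzero shape contracts at rate $n^{-1/2+o(1)}$. At shape zero, the complementary log-log link, the rate drops to $3^{-\{1/2+o(1)\}\log n/\log\log n}$. Both rates are exact up to the $o(1)$ terms and are optimal in a local minimax sense. If the shape is nonzero and the response probabilities lie strictly between zero and one, the posterior is asymptotically normal. Credible intervals then attain their nominal coverage in the limit, with probability taken over the latent path and the data.

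**Keywords:** Bernstein–von Mises theorem; Entire function; Gaussian process; Generalized extreme value distribution; Identifiability; Posterior contraction

## 1. Introduction

A binary regression model writes the response probability as $p(x)=H\{w(x)\}$, where $w$ is a latent regression function and $H^{-1}$ is the link. If $w$ is unrestricted, a change of link can be undone by a change of $w$. For this reason Ghosal and Roy (2006) and Choudhuri et al. (2007) held the link fixed when placing a Gaussian process (GP) prior on $w$.

Li et al. (2016) took the opposite view. Their GP-GEV model joins a GP prior to the generalized extreme value (GEV) link of Wang and Dey (2010), which has an unknown shape $\xi$. They showed that $(\xi,w)$ is not identifiable. Yet in their simulations the posterior of $\xi$ concentrated near the truth and its credible intervals covered the truth. They used such intervals to judge skewness in real data. Their consistency theorem concerns $p$ only. It leaves open whether $\xi$ is learned, how fast, and whether its intervals can be trusted.

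Three lines of research bear on these questions. The first gives posterior contraction rates for GP priors (van der Vaart and van Zanten, 2008, 2009). These rates concern the identified function $p$.

The second studies unidentified models. Given the identified parameter, the data do not revise the prior (Poirier, 1998), and credible sets need not be confidence sets (Moon and Schorfheide, 2012). Florens and Simoni (2021) showed that an infinite-dimensional prior can make a hyperparameter identified in the Bayesian sense. That qualitative observation is the closest precedent for the phenomenon studied here.

The third concerns parameters of Gaussian random fields. Loh and Lam (2000) and Qaqish et al. (2026) treat covariance parameters of the squared exponential kernel on a fixed domain, with Gaussian observations. Bachoc et al. (2020) estimate the covariance of a transformed process on a growing domain. Evangelou and Roy (2019) give algorithms for estimating parametric links in spatial models. To our knowledge, none of this work provides a rate or a limit distribution for the link.

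We obtain both, under the hierarchical prior of Li et al. (2016) and with the true latent function drawn from a GP, as in their GP simulations. If the response curve is not constant, the shape is learned almost at the parametric rate. The one exception is the complementary log-log (cloglog) link, where no polynomial rate is possible. Away from that link, and when $0<p<1$, the unidentified shape obeys a Bernstein–von Mises theorem.

Section 2 describes the model and states the contraction rates. Section 3 treats credible intervals and model comparison, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. GP-GEV Binary Regression Model

### 2.1 Model and Priors

Let $\mathcal X\subset\mathbb R^k$, $k\ge1$, be a compact box with nonempty interior. The covariates $X_1,\dots,X_n$ are independent draws from a density on $\mathcal X$ that is bounded away from zero. The responses are conditionally independent, with

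$$Y_i\mid X_i,w,\xi\sim\operatorname{Bin}\big(1,H_\xi\{w(X_i)\}\big),\qquad H_\xi(t)=1-\exp\{-(1-\xi t)_+^{-1/\xi}\}.\tag{1}$$

The case $H_0(t)=1-\exp(-e^t)$ is the cloglog link. The latent function is a centered GP with covariance

$$\alpha\exp\Big\{-\sum_{j=1}^k(x_j-x_j')^2/\beta_j\Big\}.\tag{2}$$

Put $\theta=(\xi,\alpha,\beta_1,\dots,\beta_k)$. Under the prior $\Pi$ these parameters are independent, $\xi$ is normal, and the others are inverse-gamma. The parameters of these priors are arbitrary but fixed.

Let $P_\theta$ be the law obtained by drawing one path from (2) and then the data $\mathcal D_n$ from (1). The true parameter $\theta_0$ is fixed. The true path is $w_0$, and $p_0=H_{\xi_0}\circ w_0$. We use two events:

$$\Omega_1=\{p_0\text{ is not constant on }\mathcal X\},\qquad \Omega_2=\{0<p_0<1\text{ on }\mathcal X\}.$$

Both have positive probability, and both have probability one when $\xi_0=0$. Outside $\Omega_1$, almost surely, all responses are equal.

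### 2.2 The Link Function and Identifiability

Let $G_\xi(t)=-\xi^{-1}\log(1-\xi t)$, with $G_0(t)=t$. Then $H_\xi=H_0\circ G_\xi$ on $\{t:\xi t<1\}$. On $\Omega_2$, any shape $\xi$ reproduces $p_0$ exactly when paired with the latent function

$$f_\xi=G_\xi^{-1}\{G_{\xi_0}(w_0)\}=\begin{cases}\{1-(1-\xi_0w_0)^{\xi/\xi_0}\}/\xi,&\xi_0\ne0,\\ \{1-e^{-\xi w_0}\}/\xi,&\xi_0=0.\end{cases}\tag{3}$$

All information on $\xi$ therefore comes from the requirement that the latent function resemble a GP path. Such a path extends to an entire function that grows like $\exp(C|\operatorname{Im}z|^2)$.

When $\xi_0\neq0$, a small change in $\xi$ gives $f_\xi$ branch points, which an entire function imitates poorly. When $\xi_0=0$, the perturbation $f_\xi-w_0\approx-\xi w_0^2/2$ is entire, and only its faster growth reveals it. This difference produces the two rates below.

### 2.3 Posterior Contraction

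Throughout, let

$$m=\frac{\log n}{\log\log n},\qquad \rho_n=\begin{cases}n^{-1/2},&\xi_0\neq0,\\ 3^{-m/2},&\xi_0=0.\end{cases}$$

**Theorem 1.** *Under the model of Section 2.1, fix any $\theta_0$ and any $\varepsilon\in(0,1)$.*

*(a) In $P_{\theta_0}(\cdot\mid\Omega_1)$-probability,*

$$\Pi\big(\rho_n^{1+\varepsilon}\le|\xi-\xi_0|\le\rho_n^{1-\varepsilon}\mid\mathcal D_n\big)\to1.$$

*(b) For every sequence of estimators $\tilde\xi_n$ there are parameters $\theta_n\to\theta_0$, with shapes satisfying $|\xi_n-\xi_0|\le\rho_n$, such that*

$$P_{\theta_n}\big(|\tilde\xi_n-\xi_n|\le\rho_n^{1+\varepsilon}\big)\to0.$$

The proof is in Appendix B.

**Remark 1.** The curve $p_0$ may equal zero or one on part of $\mathcal X$. Such flat regions are a natural feature of GEV links and are excluded from the consistency theorem of Li et al. (2016).

**Remark 2.** The cloglog rate is faster than every power of $\log n$ and slower than every power of $n$. Its constant 3 does not depend on the dimension, the design or the hyperparameters. By Lemma A2, $\alpha$ and $\beta$ cannot be learned faster than a power of $\log n$. Even at the cloglog link, then, the shape is learned far faster than the covariance.

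## 3. Posterior Inference and Model Comparison

### 3.1 Credible Intervals

Let $\hat\xi_n$ be the posterior median of $\xi$. Let $\hat\sigma_n$ be its posterior interquartile range divided by that of $N(0,1)$.

**Theorem 2.** *Under the model of Section 2.1, fix any $\theta_0$ with $\xi_0\ne0$. Under $P_{\theta_0}(\cdot\mid\Omega_2)$,*

$$\big\|\Pi(\xi\in\cdot\mid\mathcal D_n)-N(\hat\xi_n,\hat\sigma_n^2)\big\|_{TV}\to0\ \text{ in probability},\qquad \frac{\hat\xi_n-\xi_0}{\hat\sigma_n}\Rightarrow N(0,1),$$

*and $\hat\sigma_n=n^{-1/2+o_P(1)}$. Hence equal-tailed and shortest credible intervals of any fixed level have asymptotically that coverage. The same holds if $\Omega_2$ is replaced by any sub-event of positive probability that is determined by $w_0$.*

The proof is in Appendix C. The true shape and hyperparameters are held fixed, so the coverage is not an average over their priors.

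### 3.2 Model Comparison

**Corollary 1.** *Under the model of Section 2.1, let $\xi_1\ne\xi_0$. The Bayes factor of the GP-GEV model against the model with shape fixed at $\xi_1$, and with the same hyperpriors, tends to infinity in $P_{\theta_0}(\cdot\mid\Omega_1)$-probability.*

In particular, on $\Omega_1$ the GP-cloglog model is eventually rejected whenever $\xi_0\neq0$. Adjusting the variance and the length scales cannot compensate for a wrong GEV link.

## 4. Conclusion and Discussion

The results reconcile the two views in the Introduction. A fixed link is enough for consistent estimation of the response curve. But when the latent function is a GP path, a nonconstant curve also determines the shape of the link, and the posterior recovers it at the optimal rate.

The theorems have limits. They concern a random latent path from a correctly specified kernel family, and make no claim for a prescribed deterministic function. Asymptotic normality is not proved at $\xi_0=0$ or in the presence of flat regions. Finally, $m$ grows very slowly, so the $o(1)$ terms may matter at practical sample sizes.

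## Appendix A. Preliminary Results

Rescale the covariates so that $\beta_{0j}=2$, which preserves all assumptions. Write

$$a=\tfrac12\log(\alpha/\alpha_0),\qquad s_j=\tfrac12\log(2/\beta_j),\qquad \eta=(a,s),\qquad \Delta=|a|+m\max_j|s_j|.$$

The true hyperparameter is $\eta=0$. A path with parameter $\eta$ is $w(x)=e^aw^*(e^{s_1}x_1,\dots,e^{s_k}x_k)$, where

$$w^*=\sum_{\nu\in\mathbb N_0^k}\zeta_\nu e_\nu,\qquad e_\nu(z)=\sqrt{\alpha_0}\,e^{-z\cdot z/2}\frac{z^\nu}{\sqrt{\nu!}},$$

and the $\zeta_\nu$ are independent $N(0,1)$. The series converges on $\mathbb C^k$, and $\sum_\nu|e_\nu(z)|^2=\alpha_0e^{2|\operatorname{Im}z|^2}$. For $f$ holomorphic near 0, let $c_\nu(f)$ be $\sqrt{\nu!/\alpha_0}$ times the coefficient of $z^\nu$ in $e^{z\cdot z/2}f(z)$. Thus $c_\nu(w^*)=\zeta_\nu$.

The variable

$$\Gamma=\sup_{z\in\mathbb C^k}\frac{|w^*(z)|e^{-|\operatorname{Im}z|^2}}{1+|z|}\quad\text{satisfies}\quad P(\Gamma>t)\le Ce^{-ct^2}.\tag{A1}$$

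Indeed, the holomorphic function $u\mapsto w^*(z_0+u)\exp(2iu\cdot\operatorname{Im}z_0-|\operatorname{Im}z_0|^2)$ has variance $\alpha_0e^{2|\operatorname{Im}u|^2}$. By the mean value inequality, its supremum over the unit ball has mean bounded uniformly in $z_0$. Gaussian concentration and a union bound over a lattice of centers give (A1).

Since $m\log m\sim\log n$, we have $C^m=n^{o(1)}$ and $\lfloor tm\rfloor!=n^{t+o(1)}$ for fixed $t>0$. If $|f(z)|\le n^{o(1)}e^{C|z|^2}$, Cauchy's estimate at radius $\sqrt m$ gives

$$\Big|f-\sum_{|\nu|\le tm}c_\nu(f)e_\nu\Big|\le n^{-t/2+o(1)}\quad\text{on compact sets}.\tag{A2}$$

Dilation of the $j$th coordinate acts on $e^{z\cdot z/2}f$ with generator $z_j\partial_j-z_j^2$. Let $A_j$ be its matrix in the basis $z^\nu/\sqrt{\nu!}$, $|\nu|\le l$, discarding terms of higher degree. Then

$$\big(c_\nu(w)\big)_{|\nu|\le l}=T_\eta\zeta,\qquad T_\eta=\exp\Big(a\,\mathrm{Id}+\sum_js_jA_j\Big),\qquad\|A_j\|\le2l.\tag{A3}$$

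The matrix $A_j$ is triangular with diagonal entries $\nu_j$, and it changes the degree by at most two.

**Lemma A1.** *Let $B$ be a fixed real box, divided into congruent cells with sides of order $(\log n)^{-6}$. Let $F=F_n$ be holomorphic, $\gamma\ge0$, and $n$ large.*

*(i) Suppose $|F|\le n^C$ on a fixed complex neighborhood of $B$, and put $S=\sup_B|F|$. If $F$ is real on $B$ and $S\ge1/n$, then on some cell $F$ has constant sign and $|F|\ge S/2$. If $S\le n^{-\gamma+o(1)}$, derivatives of any fixed order obey the same bound on $B$.*

*(ii) Suppose $|F|\le n^C$ for $|z|\le(\log n)^{1/10}$ and $|F|\le n^{-\gamma+o(1)}$ on $B$. Then the latter bound holds on every fixed compact subset of $\mathbb C^k$.*

*(iii) In one variable, suppose $|F|\le n^{-1/3}$ on the unit disc and $|F|\le e^{3m}$ for $|z|\le R$, where $1<R\le\sqrt m$. Then $|F|\le1$ for $|z|\le e^{-5}R$.*

*Proof.* In (i), a Chebyshev expansion of degree $(\log n)^2$ in each variable approximates $F$ and its derivatives within $\exp\{-c(\log n)^2\}$. By Markov's inequality for polynomials, differentiation increases the supremum on $B$ by a factor of at most $C(\log n)^4$. Both claims follow.

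In (ii), a Taylor polynomial of degree $d=O(m)$ approximates $F$ within $n^{-\gamma-1}$ on the compact set and on $B$. By Bernstein's growth inequality, its supremum on the compact set is at most $C^d=n^{o(1)}$ times its supremum on $B$.

In (iii), Hadamard's three-circles theorem gives $\log|F|\le-5\log n/(3\log R)+3m\le0$. ∎

**Lemma A2.** *Fix $\varepsilon\in(0,1)$ and let $U_n=\{\theta:|\xi-\xi_0|\le\rho_n^{1+\varepsilon},\ |\eta|\le m^{-k-3}\}$. The laws of $\mathcal D_n$ under $P_\theta$ and $P_{\theta_0}$ merge in total variation, uniformly over $\theta\in U_n$.*

*Proof.* **Changing $\eta$.** Let $|\eta|\le2m^{-k-3}$ and $l=\lceil Km\rceil$, with $K$ fixed. By (A3), the Frobenius norm of $T_\eta-\mathrm{Id}$ tends to zero. Paths under $\eta$ and under 0 can therefore be coupled so that, with probability tending to one, their coefficients agree up to degree $l$. By (A2) they then differ by at most $n^{-K/2+o(1)}$ on $\mathcal X$.

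The function $H_{\xi_0}$ is locally Hölder. When $\xi_0=0$, the functions $H_\xi$ are uniformly Lipschitz on bounded sets for small $\xi$. For large $K$ the responses can thus be coupled as well. So $\eta$ can be replaced by 0 when the shape is $\xi_0$, and throughout $U_n$ when $\xi_0=0$.

**Changing $\xi$ when $\xi_0\ne0$.** Put $v=\xi w/\xi_0$, a GP in which $a$ is replaced by $a+\log(\xi/\xi_0)$. Then $H_\xi(w)=1-e^{-\lambda}$ with $\lambda=(1-\xi_0v)_+^{-1/\xi}$. For fixed $v$, the Fisher information for $\xi$ in one response is

$$(\lambda\log\lambda)^2/\{\xi^2(e^\lambda-1)\},$$

which is bounded. It is zero where $\xi_0v\ge1$. Replacing the exponent $-1/\xi$ by $-1/\xi_0$ therefore costs $O(\sqrt n|\xi-\xi_0|)=o(1)$ in total variation. The first part completes this case.

**Changing $\xi$ when $\xi_0=0$.** Take $\eta=0$ and $l=\lceil(1+\varepsilon/2)m\rceil$. For a complex vector $u$ with $|u|\le2m^{k+1}$, put $w_u=\sum_{|\nu|\le l}u_\nu e_\nu$. On $|z|^2\le l/3$ we have $|\xi w_u|\le1/2$, because $\tfrac12\log3>\tfrac13$. Hence on that ball

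$$\big|e^{z\cdot z/2}\{G_\xi(w_u)-w_u\}\big|\le m^C|\xi|e^{3|z|^2/2}\le m^C|\xi|e^{l/2}.$$

Apply Cauchy's estimate with squared radii $l\nu_j/(3|\nu|)$, and then Stirling's formula. For $|\nu|\le l$,

$$|c_\nu\{G_\xi(w_u)\}-u_\nu|\le m^C|\xi|e^{l/2}\Big(\frac{3|\nu|}{el}\Big)^{|\nu|/2}\le m^C|\xi|3^{l/2}\le e^{-cm}.$$

The middle inequality holds because the logarithm of the preceding expression is convex in $|\nu|$.

Let $\Psi(u)=(c_\nu\{G_\xi(w_u)\})_{|\nu|\le l}$. By Cauchy's estimate in $u$, the map $\Psi$ is exponentially close to the identity in $C^1$ on the real ball $|u|\le m^{k+1}$. A change of variables shows that $\Psi(\zeta)$ and $\zeta$ merge in total variation.

On $\mathcal X$, the terms of degree above $l$ in $w$ and in $G_\xi(w_\zeta)$ contribute at most $C^ml^{-l/2}=o(n^{-1/2})$. Thus $G_\xi(w)$ can be coupled with a GP path to within $o_P(n^{-1/2})$ on $\mathcal X$. Finally, $H_\xi=H_0\circ G_\xi$, and the cloglog family has locally bounded Fisher information. ∎

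Let $\mathcal E_n$ be any event concerning $(\theta,w,\mathcal D_n)$, and let $\Pi(\mathcal E_n)$ be its joint prior probability. Averaging over $U_n$ gives

$$E_{\theta_0}\Pi(\mathcal E_n\mid\mathcal D_n)\le o(1)+\frac{\Pi(\mathcal E_n)}{\Pi(U_n)},\qquad \Pi(U_n)\ge m^{-C}\rho_n^{1+\varepsilon}.\tag{A4}$$

This is a version of the usual remaining-mass argument (Ghosal and van der Vaart, 2017; Kleijn, 2021). In particular, *events of joint prior probability $O(1/n)$ have vanishing posterior probability*.

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Lower bounds.** Use Lemma A2 with $\varepsilon/2$ in place of $\varepsilon$. Applying (A4) to $\{|\xi-\xi_0|<\rho_n^{1+\varepsilon}\}$ gives the lower bound in (a).

For (b), choose a growing number of points in $U_n$ whose shapes are $3\rho_n^{1+\varepsilon}$ apart. The events that $\tilde\xi_n$ lies within $\rho_n^{1+\varepsilon}$ of these shapes are disjoint. One of them therefore has vanishing $P_{\theta_0}$-probability, and Lemma A2 gives (b).

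**Conventions for the upper bound.** The event $\Omega_1$ is covered by countably many events

$$\{\xi_0w_0<1\text{ and }|G_{\xi_0}(w_0)|\le M\text{ on }B\},$$

where $B\subset\mathcal X$ is a box and $M$ is an integer. Work on one of them. By stationarity, center $B$ at the origin.

Let $(\theta,w)$ be a posterior draw. Each assertion below holds with probability tending to one, jointly over the true path, the data and this draw. Factors $n^{o(1)}$ and $e^{o(m)}$ absorb finite constants that depend on $w_0$. Put $f=f_\xi$ on $B$, as in (3).

**Step 1: The draw is close to $f$.** By (A1), (A4) and the prior tails,

$$|\xi|\le C\sqrt{\log n},\qquad\alpha\le n^C,\qquad\beta_j^{-1}\le C\log n,\qquad\Gamma\le\log n.$$

Hence $|w|+|f|\le n^C$ on a fixed complex neighborhood of $B$.

Let $p=H_\xi\circ w$. By Hoeffding's inequality and (A4), the sum of $Y_i-p(X_i)$ over each cell of Lemma A1 is at most $\sqrt{n\log n}$ in absolute value. The same holds with $p_0$ in place of $p$. Each cell contains at least $n(\log n)^{-C}$ design points. So the average of $p-p_0$ over the design points of each cell is at most $n^{-1/2}(\log n)^C$ in absolute value.

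Now $H_\xi(f)=p_0$, and $H_\xi$ is nondecreasing. Its slope is at least $e^{-C\sqrt{\log n}}$ within distance $e^{-C\sqrt{\log n}}$ of the range of $f$. Lemma A1(i) therefore gives

$$|w-f|\le n^{-1/2+o(1)}\quad\text{on }B,\tag{B1}$$

and the same bound for derivatives of fixed order.

**Step 2: The hyperparameters are close to the truth.** Let $N=\lfloor(\log n)^{0.9}\rfloor$. On the $j$th axis, take equally spaced points $x_0,\dots,x_N$ in $B$, with spacing $h\asymp1/N$. Using Gaussian binomial coefficients, define

$$R_i^qv=\sum_{r=0}^i(-q)^r\binom ir_{q^2}v(x_{i-r}),\qquad q=e^{-h^2/\beta_j}.$$

By the $q$-binomial theorem, the prior covariance of $R_i^qw$ and $w(x_{i-t})$, given $\theta$, is $\alpha q^{t^2}\prod_{r=1}^i(1-q^{2(r-t)})$. This vanishes for $1\le t\le i$. So $R_i^qw$ is the one-step prediction error, with variance

$$\sigma_i^2(\eta)=\alpha\prod_{r=1}^i(1-q^{2r}).$$

This factorization is classical; see also Loh and Lam (2000).

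The absolute coefficients of $R^q_i$ sum to at most $2^i$, and those of its $q$-derivative sum to at most $i^22^i$. Also $\sigma_i(0)\ge n^{-o(1)}$. Let $q_0$ be the true value of $q$. Gaussian tail bounds and (A4) give

$$|R_i^qw|\le\sigma_i(\eta)\log n,\qquad|R_i^{q_0}w_0|\le\sigma_i(0)\log n\qquad(0\le i\le N).$$

Let $\psi_\xi=G_\xi^{-1}\circ G_{\xi_0}$ on $G_{\xi_0}^{-1}[-M-1,M+1]$, and extend it affinely to $\mathbb R$. Its slope lies between $e^{-C\sqrt{\log n}}$ and $e^{C\sqrt{\log n}}$. Put

$$\tau=(\log n)^{0.6},\qquad t_i=\log\{\sigma_i(\eta)/\sigma_i(0)\}.$$

If $t_i>2\tau$, then (B1) implies $|R_i^{q_0}\psi_\xi^{-1}(w)|\le\sigma_i(\eta)e^{-\tau}$. Given $\theta$ and the earlier grid values, this inequality confines $w(x_i)$ to an interval of prior probability at most $e^{-\tau/2}$. The prior probability that it holds for at least $\sqrt{\log n}$ indices is therefore at most

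$$2^{N+1}\exp(-\tau\sqrt{\log n}/2).$$

This is smaller than any power of $1/n$, so (A4) excludes the event.

If $t_i<-2\tau$, then (B1) implies $|R_i^q\psi_\xi(w_0)|\le\sigma_i(0)e^{-\tau}/2$. Rounding $\xi$ and $q$ to multiples of $1/n$ changes the left side by at most $n^{-1+o(1)}$. Apply the preceding probability bound to $w_0$, with a union bound over the at most $n^3$ rounded pairs. This case too occurs for fewer than $\sqrt{\log n}$ indices.

Thus $|t_i|\le2\tau$ for all but $2\sqrt{\log n}$ indices. But

$$t_i=a+\frac12\sum_{r=1}^i\log\frac{1-\exp(-rh^2e^{2s_j})}{1-\exp(-rh^2)}.$$

Each logarithm has the sign of $s_j$ and modulus between $c\min(1,|s_j|)$ and $2|s_j|$. Comparing a good index below $3\sqrt{\log n}$ with one above $N/2$ yields

$$|s_j|\le C(\log n)^{-0.3},\qquad|a|\le C(\log n)^{0.6}.\tag{B2}$$

By (A1) and Cauchy's estimate, $w$, $w_0$ and their derivatives of fixed order are then bounded by

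$$\exp\{o(m)+|\operatorname{Im}z|^2\}\qquad\text{for }|z|^2\le m.\tag{B3}$$

For the rest of this appendix, restrict all functions to the first complex coordinate axis. Put

$$u=1-\xi w,\qquad u_0=1-\xi_0w_0,\qquad F=u_0w'-uw_0'.$$

Differentiating $G_\xi(f)=G_{\xi_0}(w_0)$ gives $u_0f'=(1-\xi f)w_0'$. By (B1), (B3) and Lemma A1(ii), the entire function $F$ satisfies

$$|F|\le n^{-1/2+o(1)}\quad\text{on every fixed compact set}.\tag{B4}$$

**Step 3: The case $\xi_0\neq0$.** On the whole real axis, $w_0$ is almost surely unbounded above and below. So $u_0$ has a real zero $z_*$, which is simple by Bulinskaya's lemma (Azaïs and Wschebor, 2009).

Near $z_*$, use the coordinate $t=u_0(z)$ and write $w=\sum_jb_jt^j$. With $\kappa=\xi/\xi_0$,

$$F/u_0'=t\,\frac{dw}{dt}-\kappa w+1/\xi_0.$$

Hence (B3), (B4) and Cauchy's estimate give

$$|b_j|\le C^je^{o(m)}\quad(j\ge0),\qquad|(j-\kappa)b_j|\le C^jn^{-1/2+o(1)}\quad(j\ge1).$$

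Let $J$ be the positive integer nearest to $\kappa$. Then $J\le C\sqrt{\log n}$, and $|j-\kappa|\ge1/2$ for every other $j\ge1$. So the entire function

$$F_1=w-b_0-b_Ju_0^J$$

is at most $n^{-1/2+o(1)}$ near $z_*$. By Lemma A1(ii), the same bound holds on every fixed compact set.

By (B1), the oscillation of $w$ along the axis inside $B$ is at least $e^{-o(m)}$. Therefore $|b_J|\ge e^{-o(m)}$, and it follows that

$$|\kappa-J|\le n^{-1/2+o(1)}.$$

It remains to exclude $J\ge2$, the values at which (3) is itself entire. On $|z|\le R=\sqrt{m/J}$, (A1) and (B3) give $|F_1|\le e^{3m}$. By Lemma A1(iii), $|F_1(ir)|\le1$ at $r=\lfloor e^{-5}R\rfloor$, and this integer tends to infinity.

The real part of $w_0(ir)$ has variance at least $\alpha_0e^{2r^2}/2$. By the Borel–Cantelli lemma, $|u_0(ir)|\ge r^{-2}e^{r^2}$ for all large integers $r$, almost surely. Since $J\log r=o(m)$,

$$e^{Jr^2-o(m)}\le|b_Ju_0(ir)^J|\le1+|b_0|+|w(ir)|\le e^{r^2+o(m)}.$$

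For $J\ge2$ this is impossible, because $(J-1)r^2\ge cm$. Hence $J=1$. Using (B1) and Lemma A1(ii) once more, now in all $k$ variables, we obtain

$$|\xi-\xi_0|\le n^{-1/2+o(1)},\qquad|w-w_0|\le n^{-1/2+o(1)}\ \text{ on compact subsets of }\mathbb C^k.\tag{B5}$$

**Step 4: An initial bound when $\xi_0=0$.** Now $F=w'-uw_0'$. Differentiation gives the identity

$$\xi u\,(w_0')^3=w'w_0''-w''w_0'+F'w_0'-Fw_0''-\xi F(w_0')^2.$$

By (B3), (B4) and Lemma A1(iii), we have $|F|,|F'|\le1$ on the circle of radius $r=e^{-5}\sqrt m/2$. On that circle the right side is at most $\exp\{o(m)+2(\operatorname{Im}z)^2\}$.

The real part of $w_0'(z)$ has variance at least $\alpha_0e^{2(\operatorname{Im}z)^2}/2$. So the negative part of $\log|w_0'(z)|-(\operatorname{Im}z)^2$ has uniformly bounded mean. The circular average of $\log|w_0'|$ is therefore at least $r^2/2-O_P(1)$. Jensen's formula yields

$$\log|\xi u(0)|\le o(m)+r^2-3r^2/2.$$

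By (B1), $u(0)=e^{-\xi w_0(0)}+O(n^{-1/2+o(1)})\ge e^{-o(m)}$. Consequently $|\xi|\le e^{-c_1m}$ for an absolute constant $c_1\in(0,1)$.

**Step 5: The exact constant when $\xi_0=0$.** Write $c_l$ for the one-variable coefficients. By (B1) and Lemma A1(ii), $|w-f|\le n^{-1/2+o(1)}$ on the unit disc. Hence $|c_l(w)-c_l(f)|\le1$ for $l\le(1-\varepsilon/2)m$. Cauchy's estimate at radius $\sqrt l$ and (B3) give $|c_l(w)|\le e^{o(m)}$.

Expand $f=\sum_{j\ge1}(-\xi)^{j-1}w_0^j/j!$. On $|z|^2=c_1m/2$ we have $|\xi w_0|\le e^{-c_1m/3}$. For $l\le m$, the terms with $j>Q$ therefore contribute at most $C^me^{-Qc_1m/3}$ to $c_l(f)$, where $C$ does not depend on $Q$. Fix $Q$ so that this is at most one. Then

$$\Big|\sum_{j=1}^Q\frac{(-\xi)^{j-1}}{j!}c_l(w_0^j)\Big|\le e^{o(m)}\qquad\text{for }l\le(1-\varepsilon/2)m.\tag{B6}$$

For fixed $j$ and large $l$, (A1) and Cauchy's estimate at squared radius $l/(2j-1)$ give

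$$|c_l(w_0^j)|\le l^C(2j-1)^{l/2}.$$

For $j=2$ there is a matching lower bound. Let 6 divide $l$. As a function of $\zeta_{l/3}$, the coefficient $c_l(w_0^2)$ is quadratic, with leading coefficient of modulus

$$\frac{\sqrt{\alpha_0\,l!}}{(l/3)!\,2^{l/6}\,(l/6)!}\ge l^{-C}3^{l/2}.$$

A monic quadratic in a standard normal variable has modulus below $t$ with probability at most $C\sqrt t$. By the Borel–Cantelli lemma, $|c_l(w_0^2)|\ge l^{-C}3^{l/2}$ for all large multiples $l$ of 6, almost surely.

Suppose now that $|\xi|>3^{-(1-\varepsilon)m/2}$. For a small fixed $\varepsilon'>0$, let $l$ be the least multiple of 6 with $|\xi|3^{l/2}\ge e^{\varepsilon'm}$. Then $c_1m\le l\le(1-\varepsilon/2)m$. The term $j=2$ in (B6) has modulus at least $m^{-C}e^{\varepsilon'm}$, and the term $j=1$ is at most $m^C$.

For $j\ge3$ we have $(2j-1)/3^{j-1}\le5/9$. The remaining terms are thus at most $m^Ce^{Q\varepsilon'm}(5/9)^{l/2}$, which tends to zero if $\varepsilon'$ is small enough. This contradicts (B6) and proves Theorem 1. ∎

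**Proof of Corollary 1.** The upper bound uses two properties of the prior on $\xi$: its Gaussian tails, and a lower bound on its mass near $\xi_0$. Both survive mixing that prior equally with a point mass at $\xi_1$. The posterior mass of the atom then tends to zero, and the posterior odds against it equal the Bayes factor. ∎

## Appendix C. Proof of Theorem 2

The event $\Omega_2$ is the union over $M$ of the events of Appendix B with $B=\mathcal X$. Work on one of these, with the same conventions. Write $\delta=\xi-\xi_0$, and let $\|\cdot\|$ denote the $C^k(\mathcal X)$ norm when applied to functions.

**Step 1: A finer bound on the hyperparameters.** Let $N=\lfloor m/2\rfloor$, and let $c^j(w)$ collect the coefficients of degrees $0,\dots,N$ along the $j$th axis. Under $\eta$ its law is $N(0,TT^\top)$, where $T$ is the one-variable matrix in (A3). Let $\ell_\eta^j$ be the density of this law relative to $N(0,\mathrm{Id})$. Put $\Delta_j=|a|+m|s_j|$ and $\omega(x)=\min(x,x^2)$.

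The matrix $T$ is triangular with $T_{ii}=e^{a+is_j}$. The one-step prediction variance of a sum of independent Gaussian sequences is at least the sum of their separate prediction variances. Hence $\det(\mathrm{Id}+TT^\top)\ge\prod_i(1+T_{ii}^2)$. For some $c_2>0$, it follows that

$$E_{\theta_0}\sqrt{\ell_\eta^j\{c^j(w_0)\}}\le\prod_{i=0}^N\cosh(a+is_j)^{-1/2}\le e^{-2c_2m\omega(\Delta_j)}.$$

By Markov's inequality, $\ell_\eta^j\{c^j(w_0)\}\le e^{-2c_2m\omega(\Delta_j)}$ except with probability $e^{-c_2m\omega(\Delta_j)}$.

For arguments of norm at most $m$, the gradient of $\log\ell^j_\eta$ in $(a,s_j)$ and in its argument is at most $m^Ce^{C\Delta_j}$. Cover each dyadic shell of $\Delta_j$ by a net of at most $m^Ce^{C\Delta_j}$ points. A union bound makes the preceding estimate uniform, up to a constant factor, over $m^{-1/4}\le\Delta_j\le m^{0.8}$.

By (B2), the draw has $\Delta\le m^{0.8}$. By (B5), $|c^j(w)-c^j(w_0)|\le n^{-1/4+o(1)}$. Thus, for $x\ge m^{-1/4}$, a draw with $\Delta\ge x$ belongs to

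$$\mathcal E(x)=\big\{(\eta,w):\ell_\eta^j\{c^j(w)\}\le e^{-c_2m\omega(x)}\text{ for some }j\big\}.$$

Under its own alternative, a likelihood ratio is at most $t$ with probability at most $t$. Therefore

$$\Pi\{\mathcal E(x)\mid\xi\}\le ke^{-c_2m\omega(x)}.\tag{C1}$$

Taking $x=(\log m)^2$ in (A4) shows that the posterior concentrates on $\mathcal N=\{\Delta\le(\log m)^2\}$.

**Step 2: A quadratic expansion.** We have $H_\xi=H_{\xi_0}\circ g_\delta$ near the range of $w_0$, where $g_\delta=G_{\xi_0}^{-1}\circ G_\xi$ is smooth and

$$g_\delta(t)=t+\delta\varphi(t)+O(\delta^2),\qquad\varphi(t)=\frac t{\xi_0}+\frac{(1-\xi_0t)\log(1-\xi_0t)}{\xi_0^2}.$$

Let $\iota=(H_{\xi_0}')^2/\{H_{\xi_0}(1-H_{\xi_0})\}$. Continue $\varphi$ and $\iota$ as constants outside $G_{\xi_0}^{-1}[-M-1,M+1]$.

Let $w_L$ be the part of $w_0$ of degree at most $m/4$. By (A2), $\|w_0-w_L\|\le n^{-1/8+o(1)}$. Define

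$$\phi=\big(\varphi\{w_L(X_i)\}\big)_{i\le n},\qquad D=\operatorname{diag}\big(\iota\{w_L(X_i)\}\big),\qquad y=w_0(X)+D^{-1}S.$$

Here $S_i$ is the Bernoulli score with respect to the latent value at $w_0(X_i)$; set $S=0$ outside our event. Both $\phi$ and $D$ are measurable with respect to $\mathcal F_n=\sigma(w_L,X_1,\dots,X_n)$. Write $|v|_D^2=v^\top Dv$.

The Sobolev space of order $k$ on $\mathcal X$ has a bounded reproducing kernel. So for bounded, conditionally independent and centered variables $\epsilon_i$, a second moment calculation gives

$$\sup_{\|v\|\le1}\Big|\sum_i\epsilon_iv(X_i)\Big|=O_P(\sqrt n).$$

Apply this to the scores and the centered second derivatives in a Taylor expansion of the likelihood $L(\theta,w)$. Put $r_1=n^{-0.48}$ and $r_2=n^{-0.47}$. Uniformly over $|\delta|\le r_1$ and $\|w-w_0\|\le2r_2$,

$$L(\theta,w)=C_n\exp\{-\tfrac12|y-w(X)-\delta\phi|_D^2+o_P(1)\},\tag{C2}$$

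where $C_n$ does not depend on $(\theta,w)$. The errors have orders $nr_2^3$, $\sqrt n\,r_2^2$ and $nr_2^2n^{-1/8+o(1)}$, all of which vanish.

Let $K_\eta$ be the kernel matrix at the design points. Define

$$V_\eta=K_\eta+D^{-1},\qquad\gamma_\eta=V_\eta^{-1}\phi,\qquad I_\eta=\phi^\top\gamma_\eta,\qquad b_\eta=y^\top\gamma_\eta.$$

Let $h=K_\eta(\cdot,X)\gamma_\eta$. Its squared reproducing kernel norm is at most $I_\eta\le Cn$. Also

$$h(X)=\phi-D^{-1}\gamma_\eta,\qquad|h(X)|_D\le|\phi|_D\le C\sqrt n.$$

By Lemma A1(i) and the cell counts, $\sup_{\mathcal X}|h|\le(\log n)^C$. Lemma A1(ii) then gives

$$|h|\le n^{o(1)}\quad\text{on compact sets, uniformly over }\eta\in\mathcal N.\tag{C3}$$

We now shift the GP by $\delta h$, a device used by Castillo (2012). The Cameron–Martin factor is $\exp\{\delta\gamma_\eta^\top w(X)-\delta^2\gamma_\eta^\top K_\eta\gamma_\eta/2\}$. Its linear term cancels the term $-\delta\gamma_\eta^\top w(X)$ that the shift produces in (C2).

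Let $\mathcal M(\delta,\eta;r)$ be the integral of $L$ over $\|w-w_0\|\le r$ under the GP with parameter $\eta$. Since $\|\delta h\|\le r_2/2$, we obtain, up to uniform factors $1+o_P(1)$,

$$\mathcal M(\delta,\eta;r_2/2)\le e^{b_\eta\delta-I_\eta\delta^2/2}\mathcal M(0,\eta;r_2)\le\mathcal M(\delta,\eta;2r_2).$$

Combine this with (B5) and Step 1. The posterior of $(\delta,\eta)$ is within $o_P(1)$ in total variation of the normalization of

$$e^{b_\eta\delta-I_\eta\delta^2/2}\mathcal M(0,\eta;r_2)\,\pi(\xi_0)\,d\delta\,\Pi(d\eta),\qquad|\delta|\le r_1,\ \eta\in\mathcal N,\tag{C4}$$

where $\pi$ is the prior density of $\xi$. Moreover, the total mass of (C4) is $1+o_P(1)$ times the marginal likelihood $\int L\,d\Pi$.

**Step 3: The size of the information.** Let $E=(e_\nu(X_i))$ with $|\nu|\le8m$. By (A1)–(A3), the entries of $K_\eta-ET_\eta T_\eta^\top E^\top$ are $O(n^{-3})$ on $\mathcal N$. From now on, replace $K_\eta$ by $ET_\eta T_\eta^\top E^\top$. This changes $I_\eta$ and $b_\eta$ by $O_P(1/n)$. The proof of (C3) still applies, now to the function $h$ with coefficient vector $T_\eta T_\eta^\top E^\top\gamma_\eta$.

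By (A3), $e^{-C\Delta}V_0\preceq V_\eta\preceq e^{C\Delta}V_0$. Hence $I_\eta/I_0=e^{O(\Delta)}$.

We claim that

$$I_0=n^{1-o_P(1)}.\tag{C5}$$

Suppose $I_0\le n^{1-3\varepsilon}$ for a fixed $\varepsilon<0.01$. The quadratic term in (C4) is then negligible on $|\delta|\le3n^{-1/2+\varepsilon}$. By convexity of the exponential, the middle third of this interval receives conditional mass at most $1/3+o(1)$, for every $\eta\in\mathcal N$. This contradicts Theorem 1. Together with $I_0\le Cn$, this proves (C5).

Next,

$$\sup_{\eta\in\mathcal N}|b_\eta|/\sqrt{I_\eta}\le\exp\{C(\log m)^2\}.$$

For the part $\gamma_\eta^\top w_0(X)$, use $|T_\eta^\top E^\top\gamma_\eta|\le\sqrt{I_\eta}$ and the fact that $(\zeta_\nu)_{|\nu|\le8m}$ has norm at most $m^C$. For the part $\gamma_\eta^\top D^{-1}S$, note that $D^{-1/2}\gamma_\eta$ has norm at most $\sqrt{I_\eta}$ and lies in $D^{1/2}\operatorname{span}(\phi,E)$. This space is $\mathcal F_n$-measurable and has dimension at most $m^C$. The projection of $D^{-1/2}S$ onto it is therefore $O_P(m^C)$.

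Put $\Lambda=\exp\{(\log m)^3\}$. It follows that the truncation of $\delta$ in (C4) is negligible and that the posterior concentrates on

$$|\delta|\le\Lambda I_0^{-1/2}.\tag{C6}$$

**Step 4: The posterior concentrates on $\Delta\le m^{-1/4}$.** Let $L_0$ be the marginal likelihood under $P_{\theta_0}$. For any deterministic set $A$ of pairs $(\theta,w)$, we have $E_{\theta_0}(L_0^{-1}\int_AL\,d\Pi)\le\Pi(A)$. By (C1), Markov's inequality and a union bound, the following holds simultaneously for all dyadic $r\in[1/n,1]$:

$$\int_{\mathcal E(m^{-1/4})\cap\{|\delta|\le r\}}L\,d\Pi\le re^{-c_2\sqrt m/2}L_0.\tag{C7}$$

To bound the marginal likelihood from below, consider the prior that fixes $\xi=\xi_0$ and conditions on $|\eta|\le m^{-k-3}$. By Lemma A2, its marginal likelihood is $\{1+o_P(1)\}L_0$. Step 1 of Appendix B applies to this prior, with $f=w_0$. Its posterior thus concentrates on $\|w-w_0\|\le r_2$. Consequently

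$$\int_{|\eta|\le m^{-k-3}}\mathcal M(0,\eta;r_2)\,\Pi(d\eta)\ge m^{-C}L_0.$$

Integrating (C4) over these $\eta$ and over $|\delta|\le I_0^{-1/2}$ gives $\int L\,d\Pi\ge m^{-C}I_0^{-1/2}L_0$.

Now choose $r\in[\Lambda I_0^{-1/2},2\Lambda I_0^{-1/2}]$ in (C7). The set there has posterior mass at most $\Lambda m^Ce^{-c_2\sqrt m/2}\to0$. Step 1 and (C6) give the claim.

**Step 5: The normal limit.** The vector $\phi$ depends on the true path. We first show that this dependence is harmless.

Let $\Delta\le1$, and put $\chi=T_\eta T_\eta^\top E^\top\gamma_\eta$, the coefficient vector of $h$. Then $|\chi|\le C\sqrt n$. By (C3), $|\chi_\nu|\le n^{1/4+o(1)}$ for $|\nu|\le m/2$.

Expand $(T_\eta T_\eta^\top)^{-1}$ in powers of the $A_j$ and their transposes. Passing from degree above $m/2$ to degree at most $m/4$ takes at least $m/8$ factors. The corresponding block therefore has norm at most $C^m/\lfloor m/8\rfloor!=n^{-1/8+o(1)}$. Hence

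$$\max_{|\nu|\le m/4}|(E^\top\gamma_\eta)_\nu|\le n^{3/8+o(1)}.\tag{C8}$$

By (C5) and (C8), $\gamma_\eta^\top w_L(X)=o_P(\sqrt{I_0})$ uniformly. Thus

$$b_\eta/\sqrt{I_0}=Z_\eta+o_P(1),\qquad Z_\eta=\gamma_\eta^\top\{y-w_L(X)\}/\sqrt{I_0}.$$

Given $\mathcal F_n$, the vector $\gamma_\eta$ is fixed, and $y-w_L(X)$ has second moment matrix at most $CV_0$. Use the coordinates $(a,ms)$ on $\{\Delta\le1\}$. By (A3), the matrix $V_0^{-1/2}V_\eta V_0^{-1/2}$ has bounded inverse and bounded derivatives of every order. So each derivative of $Z_\eta$ has bounded second moment.

Sobolev's inequality now gives $\sup|\nabla Z_\eta|=O_P(1)$, and therefore

$$\sup_{\Delta\le m^{-1/4}}|Z_\eta-Z_0|=o_P(1).$$

On the same set $I_\eta/I_0\to1$, and $Z_0=O_P(1)$. By (C4) and Step 4, the posterior of $\xi$ is within $o_P(1)$ in total variation of

$$N\big(\xi_0+Z_0I_0^{-1/2},\,I_0^{-1}\big).\tag{C9}$$

Finally, write

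$$Z_0=\frac{\gamma_0^\top(w_0-w_L)(X)}{\sqrt{I_0}}+\frac{\gamma_0^\top D^{-1}S}{\sqrt{I_0}}.$$

Given $\mathcal F_n$, the first term is exactly centered normal. By (C8), its variance is $|E^\top\gamma_0|^2/I_0+o_P(1)$.

Given $w_0$ and $X$, the second term is a sum of independent centered variables. By (C3) and (C5), they are uniformly at most $n^{-1/2+o_P(1)}$. Their total variance is $\gamma_0^\top D^{-1}\gamma_0/I_0+o_P(1)$, whose leading term is $\mathcal F_n$-measurable. The two variances sum to $1+o_P(1)$.

Let $A$ be a sub-event of our event that is determined by $w_0$. By martingale convergence, $P(A\mid w_L)\to1_A$ in $L^1$. Condition first on $(w_0,X)$ and apply Lindeberg's theorem, and then condition on $\mathcal F_n$. This gives

$$E_{\theta_0}\big(1_Ae^{itZ_0}\big)\to P_{\theta_0}(A)e^{-t^2/2}.$$

By (C9), $\hat\xi_n=\xi_0+\{Z_0+o_P(1)\}I_0^{-1/2}$ and $\hat\sigma_n=\{1+o_P(1)\}I_0^{-1/2}$. Letting $M\to\infty$ and using (C5) proves Theorem 2. ∎

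## References

Azaïs JM, Wschebor M. *Level Sets and Extrema of Random Processes and Fields*. Wiley; 2009.

Bachoc F, Betancourt J, Furrer R, Klein T. Asymptotic properties of the maximum likelihood and cross validation estimators for transformed Gaussian processes. *Electronic Journal of Statistics*. 2020; 14:1962–2008.

Castillo I. A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probability Theory and Related Fields*. 2012; 152:53–99.

Choudhuri N, Ghosal S, Roy A. Nonparametric binary regression using a Gaussian process prior. *Statistical Methodology*. 2007; 4:227–243.

Evangelou E, Roy V. Estimation and prediction for spatial generalized linear mixed models with parametric links via reparameterized importance sampling. *Spatial Statistics*. 2019; 29:289–315.

Florens JP, Simoni A. Revisiting identification concepts in Bayesian analysis. arXiv:2110.09954. 2021.

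Ghosal S, Roy A. Posterior consistency of Gaussian process prior for nonparametric binary regression. *The Annals of Statistics*. 2006; 34:2413–2429.

Ghosal S, van der Vaart AW. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press; 2017.

Kleijn BJK. Frequentist validity of Bayesian limits. *The Annals of Statistics*. 2021; 49:182–202.

Li D, Wang X, Lin L, Dey DK. Flexible link functions in nonparametric binary regression with Gaussian process priors. *Biometrics*. 2016; 72:707–719.

Loh WL, Lam TK. Estimating structured correlation matrices in smooth Gaussian random field models. *The Annals of Statistics*. 2000; 28:880–904.

Moon HR, Schorfheide F. Bayesian and frequentist inference in partially identified models. *Econometrica*. 2012; 80:755–782.

Poirier DJ. Revising beliefs in nonidentified models. *Econometric Theory*. 1998; 14:483–509.

Qaqish A, Banerjee S, Li D. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080. 2026.

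van der Vaart AW, van Zanten JH. Rates of contraction of posterior distributions based on Gaussian process priors. *The Annals of Statistics*. 2008; 36:1435–1463.

van der Vaart AW, van Zanten JH. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *The Annals of Statistics*. 2009; 37:2655–2675.

Wang X, Dey DK. Generalized extreme value regression for binary response data: An application to B2B electronic payments system adoption. *The Annals of Applied Statistics*. 2010; 4:2000–2023.
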